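# Vacancy Chains in Many-to-One Matching with Non-Responsive Couples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many doctors change hospitals when one seat is transferred from one hospital to another. There are $n$ hospitals with a common ranking of doctors, and as many seats as doctors. In each couple, only the lower-ranked member may compromise in order to join the other. Khare and Roy showed that a serial algorithm then yields a stable matching. With responsive couples, a transfer changes this matching along a single vacancy chain of at most $n-1$ doctors. With non-responsive couples, we prove:

(i) a characterization of the couples' preferences for which the change is always a chain;

(ii) an exact formula for the largest number of doctors who move, which equals $3\cdot 2^{n-2}-2$ when there are enough couples; and

(iii) a power law for markets with uniformly random preferences and equal capacities of at least $n^{12}$, in which partners are ranked consecutively and one follows the other whenever there is room. If a share $\rho\in(0,1)$ of the doctors are in couples, the number who move has order $n^{\gamma}$, where
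$$\gamma=1-\frac{2}{1+\rho+\sqrt{1+2\rho-\rho^2}}.$$
With responsive couples, its expectation is only $2\ln n+O(1)$.

## 1 Introduction

Centralized labor markets are often adjusted at the margin. When a hospital gains a position, it hires a doctor from a second hospital, which hires from a third, and so on. Blum, Roth, and Rothblum [4] studied how such *vacancy chains* restore stability. If hospitals rank doctors by a common examination and all doctors are single, the chain visits each hospital at most once. The disruption is then small, however large the hospitals are.

With couples, the literature has concentrated on whether a stable matching exists. Klaus and Klijn [8] obtained existence for responsive couples. For general couples, Biró, Irving, and Schlotter [3] showed that deciding existence is NP-complete even under a common ranking. Nguyen and Vohra [12] showed that changing each capacity by at most two restores existence.

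Khare and Roy [7] found a non-responsive domain in which no change of capacities is needed. Hospitals have a common ranking, couples violate responsiveness only to work at the same hospital, and the better-ranked partner never makes the concession. They call the last condition *responsive for $F$* (RF). Since a stable matching exists here at every capacity vector, we can ask how it depends on the capacities. *Does moving one seat still produce a vacancy chain, and if not, how many doctors does it move?*

We first show that the chain structure is guaranteed exactly when couples satisfy the *strong RF* property. This property was introduced in [7] for a different purpose, namely existence when hospitals disagree about doctors.

Next, we determine the largest number of doctors who move, for every number of hospitals and couples. It is bounded by a function of the number $n$ of hospitals alone, but that function is exponential. The bound is attained in markets with a unique stable matching before and after the transfer, so no other stable mechanism has a better worst case.

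Finally, we consider large hospitals and uniformly random preferences. Partners are ranked consecutively, and one follows the other whenever there is room. Any fixed positive share of such couples, short of the whole population, raises the number of doctors who move from order $\log n$ to a power of $n$. We find the exponent exactly. It tends to $\sqrt2-1$ as the share tends to one.

The closest quantitative work on couples is by Kojima, Pathak, and Roth [9] and Ashlagi, Braverman, and Hassidim [1]. They prove existence in large random markets by controlling the chains of rejections that couples start. The influence trees of [1] have polylogarithmic size when capacities are bounded, seats are in excess, and the number of couples is a power of the market size with exponent below one. Our random markets have large hospitals, no spare seats, and a constant share of couples, and we prove matching upper and lower bounds. For markets without couples, Gonczarowski and Thomas [6] study how one applicant can affect serial dictatorship and other mechanisms, and Boehmer, Heeger, and Niedermeier [5] study how to adapt a stable matching with few changes. We know of no earlier result that determines the size of the reassignment with non-responsive couples.

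Two of our tools are borrowed. The idea that discrepancies do not multiply among single agents underlies the network approach to stable matching of Mayr and Subramanian [10]. The continuous-time embedding and the eigenvector martingale are standard in the theory of branching processes [2].

Section 2 presents the model and Section 3 an example. Sections 4, 5, and 6 state the three results, and Section 7 concludes. The theorems are proved in the Appendix.

## 2 The framework

Let $H$ be a set of $n\ge2$ hospitals, with capacities $\kappa_h\ge2$. The set $D$ of doctors consists of single doctors and $k\ge 0$ couples. As in [7], everyone is acceptable to everyone and $\sum_h\kappa_h=|D|$. Nobody is then unmatched at a stable matching, so we define a *matching* to be a map $\mu:D\to H$ that assigns exactly $\kappa_h$ doctors to each $h$.

### 2.1 Preferences

All hospitals have the same strict ranking of doctors. In a couple $c=\{f,m\}$, the better-ranked member $f$ is the *leader* and $m$ is the *follower*. A *household* is a single doctor or a couple. Its *head* is the single doctor or the leader.

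Each doctor $d$ has a strict preference $P_d$ over $H$. Each couple has a strict preference $P_c$ over $H^2$, where $(h,h')$ places $f$ at $h$ and $m$ at $h'$. The conditional preference $P_{m|h}$ ranks $g$ above $g'$ when $(h,g)\,P_c\,(h,g')$. A preference over $H^2$ is *responsive* if it agrees with $P_f$ whenever the second coordinate is fixed, and with $P_m$ whenever the first is fixed. The next definition is from [7].

**Definition 1.** A couple's preference $P_c$ satisfies:

(i) *responsiveness violated for togetherness* (RVT) if there is a responsive $P$ that agrees with $P_c$ on the allocations that separate the couple, and such that $(h,h)\,P\,(g,g')$ implies $(h,h)\,P_c\,(g,g')$;

(ii) *RF* if it satisfies RVT, and $(h,h)\,P_c\,(h',h)$ implies $h\,P_f\,h'$;

(iii) *strong RF* (SRF) if it satisfies RF and, whenever $h$ is not the first choice of $f$,
$$(h,h)\,P_c\,(h,h')\ \text{ and }\ h'\,P_m\,h\quad\Longrightarrow\quad h'\,P_f\,h.$$

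We assume RF throughout. It has two immediate consequences.

**(R1)** $(h,g)\,P_c\,(h',g)$ if and only if $h\,P_f\,h'$.

**(R2)** $P_{m|h}$ is obtained from $P_m$ by moving $h$ weakly upward.

A couple is *lexicographic* if it compares allocations first by $P_f$ and then by the follower's conditional preference. Any conditional preferences satisfying (R2) define a lexicographic couple that satisfies RF: take $P$ to be the lexicographic order built from $P_f$ and $P_m$. A lexicographic couple is *devoted* if $P_{m|h}$ ranks $h$ first for every $h$.

A couple is *adjacent* if its members are ranked consecutively. If all couples are adjacent, the ranking satisfies the strong common preference condition (SCPI) of [7].

### 2.2 Stability

At a matching $\mu$, a doctor $d$ is *welcome* at $h$ if $\mu(d)=h$ or $h$ employs someone ranked below $d$.

**Definition 2.** A single doctor blocks $\mu$ if she is welcome at a hospital that she prefers to her own. A couple blocks $\mu$ with an allocation $(h,h')$ that it prefers to its own if either

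(i) $h\ne h'$, the leader is welcome at $h$, and the follower is welcome at $h'$; or

(ii) $h=h'$, and the members not yet at $h$ can replace distinct doctors of $h$ outside the couple, each replacing someone of lower rank.

A matching is *stable* if it is not blocked.

**Remark 1.** This is the definition of McDermid and Manlove [11]. The definition in [7] also lets a hospital exchange two doctors for a couple on the strength of its responsive preference over sets, although the proof of [7, Theorem 1(i)] uses only replacements of the kind above. Our worst-case example and our random markets with devoted couples work under either definition (see Remark 2).

### 2.3 The serial algorithm and transfers

In the *serial algorithm* [7, Algorithm 1], doctors choose in order of rank, each taking the best hospital that has a vacancy. A head $d$ uses $P_d$. A follower $m$ uses $P_{m|h}$, where $h$ is the hospital chosen by his leader. The outcome is the *serial matching*. Part (i) of the following lemma is due to Khare and Roy.

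**Lemma 1.** (i) *The serial matching is stable.*

(ii) *Suppose all couples are lexicographic and adjacent. Then every stable matching agrees with the serial matching, except possibly on the two lowest-ranked doctors when they form a couple.*

*Proof.* Let $\mu$ be the serial matching.

(i) A hospital at which $d$ is welcome had a vacancy at $d$'s turn, so no single doctor blocks. If a couple blocks with $(h,h')$, then $h$ was available to $f$ and $h'$ to $m$. By (R1), the couple weakly prefers $(\mu(f),h')$ to $(h,h')$. By the follower's choice, it weakly prefers $(\mu(f),\mu(m))$ to $(\mu(f),h')$. This is a contradiction.

(ii) Let $\tilde\mu\neq\mu$ be stable, and let $d$ be the best-ranked doctor with $\tilde\mu(d)\ne\mu(d)=h$. Then $d$ chose $h$ while $\tilde\mu(d)$ was available, and under $\tilde\mu$ hospital $h$ employs someone ranked below $d$. So moving $d$ alone to $h$ is a block, unless $d$ is a leader whose follower $m$ is at $h$. In that case, if some $d'$ is ranked below $m$, the couple blocks with $(h,\tilde\mu(d'))$. Hence $d$ and $m$ are the last two doctors. ∎

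**Remark 2.** Suppose a lexicographic couple prefers $(h,h)$ to its serial allocation and has neither member at $h$. Then the leader prefers $h$ to her hospital, so everyone at $h$ outranks both members. No responsive preference over sets favors the exchange. Lemma 1 therefore holds for lexicographic couples under the definition in [7] as well.

A *transfer* from $b$ to $a\neq b$ lowers $\kappa_b$ by one and raises $\kappa_a$ by one, with all capacities remaining at least two. Let $\mu$ and $\mu'$ be the serial matchings before and after the transfer. A doctor $d$ is a *mover* if $\mu(d)\ne\mu'(d)$, and $\Delta$ denotes the number of movers.

**Definition 3.** The movers form a *vacancy chain* if they can be listed as $d_1,\dots,d_l$ so that $d_i$ moves from $h_i$ to $h_{i-1}$, for distinct hospitals $a=h_0,h_1,\dots,h_l=b$.

## 3 Failure of the chain structure under RF preferences

One couple is enough to make a chain branch.

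**Example 1.** Hospitals $h_1,h_2,h_3$ have capacities $2,2,3$. The three best-ranked doctors are single and choose $h_1,h_1,h_3$. They are followed by a devoted couple $\{f,m\}$ and two single doctors $s_1,s_2$. A seat is transferred from $h_3$ to $h_1$.

| Doctor | Preference | Before | After |
|---|---|---|---|
| $f$ | $h_1,h_2,h_3$ | $h_2$ | $h_1$ |
| $m$ | $h_3,h_2,h_1$ | $h_2$ | $h_3$ |
| $s_1,s_2$ | $h_2,h_3,h_1$ | $h_3$ | $h_2$ |

The leader takes the new seat. The follower cannot join her, and he no longer has a reason to stay at $h_2$. Thus one vacancy at $h_1$ creates two at $h_2$. Four doctors move, whereas a chain would move at most two.

## 4 Existence of vacancy chains when couples' preferences satisfy SRF

Fix $H$ and a collection $P_C^0$ of RF preferences for the couples and their members. An *extension* of $P_C^0$ is any market obtained by choosing the single doctors, their preferences, the capacities, and a common ranking in which each leader precedes her follower.

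**Theorem 1.** (i) *If every couple in $P_C^0$ satisfies SRF, then for every extension and every transfer the movers form a vacancy chain. In particular, $\Delta\le n-1$.*

(ii) *Otherwise, there are an extension and a transfer with $\Delta=n+1$.*

Under SRF, a follower behaves in the serial algorithm as if he had one fixed preference. Any failure of SRF can be used to reproduce Example 1. The proof is in Appendix 8.1.

## 5 The largest number of movers when couples' preferences satisfy RF

Let $x_i=\min\{2^{i-1},k+1\}$, and define
$$V(n,k)=\sum_{i=1}^{n-1}x_i+x_{n-1}-1 .$$

**Theorem 2.** *Let $n\ge2$ and $k\ge0$.*

(i) *In every market with $n$ hospitals and $k$ couples satisfying RF, every transfer has $\Delta\le V(n,k)$.*

(ii) *Equality holds for a transfer in a market whose couples are lexicographic and adjacent, and whose stable matching is unique both before and after the transfer.*

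The proof is in Appendix 8.2. The formula gives $V(n,0)=n-1$, and $V(n,1)=2n-2$ for $n\geq 3$. It stops growing in $k$ at $k=2^{n-2}-1$.

**Corollary 1.** *In a market with $n$ hospitals and RF couples, there are stable matchings before and after any transfer that differ for at most $3\cdot2^{n-2}-2$ doctors. No smaller bound depending only on $n$ is valid.*

## 6 Matching market with random preferences

Fix $p\in(0,1)$, and let each of the $n$ hospitals have capacity $\kappa$. Generate the common ranking from the top, one household at a time. Independently, each household is an adjacent devoted couple with probability $p$ and a single doctor otherwise. Stop after $n\kappa$ doctors, and treat the last doctor as single if this cuts a couple. All individual preferences are independent and uniformly distributed. A seat is transferred between two hospitals fixed in advance.

The limiting share of doctors who are in couples is $\rho=2p/(1+p)$. Put
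$$\lambda=\frac{1+\rho+\sqrt{1+2\rho-\rho^2}}{2},\qquad \gamma=1-\frac1\lambda .$$

**Theorem 3.** *Fix $p\in(0,1)$. The following hold uniformly over $\kappa\ge n^{12}$.*

(i) *If the couples are instead responsive, with the same individual preferences, then $\mathbb E\Delta=2\ln n+O(1)$.*

(ii) *With devoted couples, $\mathbb E\Delta=\Theta(n^\gamma)$. Moreover, for every $\varepsilon>0$ there is $\eta>0$ such that, for all large $n$,*
$$\Pr\big(\eta n^\gamma\le\Delta\le \eta^{-1}n^\gamma\big)\ge1-\varepsilon .$$

By Lemma 1, part (ii) remains true however stable matchings are selected before and after the transfer. The exponent is about $0.087$ at $\rho=0.1$ and about $0.29$ at $\rho=0.5$. It increases to $\sqrt2-1$ as $\rho\to1$.

The intuition is as follows. Run the serial algorithm with both capacity vectors at once. When a hospital fills, any difference between its vacancies in the two runs is passed to the remaining hospitals. Sometimes the difference branches, as in Example 1. With $j$ hospitals left, the total difference has order $(n/j)^{\lambda-1}$. Growth stops when this is comparable to $j$, because surpluses and shortages then cancel. That happens at $j\approx n^\gamma$. The proof is in Appendix 8.3.

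## 7 Conclusion

Under a common ranking, RF guarantees a stable matching, but SRF is needed to guarantee that the serial matching adjusts along a chain. On the RF domain, one seat can move exponentially many doctors. In our random markets it typically moves a power of $n$.

We have not optimized the assumption $\kappa\ge n^{12}$, which makes hospitals fill at well-separated times. We leave open the smallest capacities for which Theorem 3 holds, and the case of correlated preferences.

## 8 Appendix: Remaining proofs

We run the serial algorithm before and after the transfer in parallel. Let $r_h^t$ and $r_h'^{\,t}$ be the vacancies at $h$ in the two runs after $t$ doctors have chosen, and let $\delta^t=r'^{\,t}-r^t$. Writing $e_h$ for a unit vector, we have
$$\delta^0=e_a-e_b,\qquad \sum_h\delta_h^t=0,\qquad \delta^{|D|}=0 .$$
Only movers change $\delta$.

Our constructions use capacities below two and may leave some couples unused. We repair this by *padding*. At the top of the ranking, put the unused couples, each adjacent, and for every hospital two single doctors who rank it first. Raise each capacity by the number of these doctors who would choose that hospital if none were full. They make those choices in both runs, and the rest of the market is unaffected.

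### 8.1 Proof of Theorem 1

**Proof of Part (i).** Consider a couple whose leader has first choice $h^*$. We claim that the follower always chooses as if his preference were $P_{m|h^*}$. This is clear if the leader takes $h^*$.

Suppose she takes $h\ne h^*$. Then $h^*$ is full, so by (R2), $P_{m|h^*}$ agrees with $P_m$ on the available hospitals. Also by (R2), $P_{m|h}$ can disagree with $P_m$ only by ranking $h$ above some $h'$ with $h'\,P_m\,h$. SRF then gives $h'\,P_f\,h$, so $h'$ is full. This proves the claim.

Every doctor therefore chooses by the same preference in both runs. We show that, until $\delta=0$, the following holds. We have $\delta=e_{a^*}-e_{b^*}$ for some $a^*\ne b^*$. The moves so far form two disjoint directed paths, from $b$ to $b^*$ and from $a^*$ to $a$. Every hospital on these paths other than $a^*$ and $b^*$ is full in both runs.

This holds initially. At one of her two hospitals, the next mover takes a seat that is unavailable in the other run. So she takes either the last seat of $a^*$ in the second run or the last seat of $b^*$ in the first. By symmetry, assume the former. Then $a^*$ becomes full in both runs. Her hospital in the first run had a vacancy, so it is either $b^*$ or lies on neither path. If it is $b^*$, the paths join and $\delta=0$. Otherwise it becomes the new $a^*$.

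Eventually $\delta=0$, and nobody moves after that. The movers thus form a vacancy chain.

**Proof of Part (ii).** There are a couple, whose leader has first choice $h^*$, and hospitals $h\neq h^*$ and $h'$ such that
$$h\,P_f\,h',\qquad h'\,P_m\,h,\qquad h\,P_{m|h}\,h'.$$
The three hospitals are distinct. Put $g_0=h'$, and call the other hospitals $g_1,\dots,g_{n-3}$. Give $h^*,h,h'$ capacities $0,2,2$, and give every other hospital one seat. Use the ranking
$$d_{n-3},\dots,d_1,\ f,\ m,\ s_1,\ s_2 .$$
The single doctor $d_i$ ranks $g_i$ first and $g_{i-1}$ second. The single doctors $s_1,s_2$ rank $h$ first. Pad the market, and transfer a seat from $g_{n-3}$ to $h^*$.

Before the transfer, each $d_i$ takes $g_i$, the couple takes $(h,h)$, and $s_1,s_2$ take $h'$. After it, each $d_i$ takes $g_{i-1}$ and $f$ fills $h^*$. By (R2), $m$ then takes $h'$, and $s_1,s_2$ take $h$. All $n+1$ of these doctors move. ∎

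### 8.2 Proof of Theorem 2

**Proof of Part (i).** Let $\Phi^t=\frac12\sum_h|\delta_h^t|$. Then $\Phi^0=1$. Since the entries of $\delta^t$ sum to zero, $|\delta_h^t|\le\Phi^t$.

Let $T_h$ be the first $t$ at which $h$ is full in at least one run. Label the hospitals $h_1,\dots,h_n$ so that the times $T_i=T_{h_i}$ are nondecreasing.

Call a mover of rank $t$ *direct* if one of her two hospitals has $T_h<t$, and *induced* otherwise. Charge a direct mover to whichever of her two hospitals has the smaller label. That hospital has $T_h<t$, and it is never $h_n$. Let $y_i$ be the number of movers charged to $h_i$, and let $z_i$ be the number of induced movers of rank at most $T_i$.

A mover charged to $h_i$ takes a seat there in one run while $h_i$ is full in the other. She lowers $|\delta_{h_i}|$ by one and changes one other entry by one, so she does not increase $\Phi$. An induced mover increases $\Phi$ by at most one. At time $T_i$, hospital $h_i$ has no seats left in one run and $|\delta_{h_i}^{T_i}|$ in the other. Hence
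$$y_i\le|\delta_{h_i}^{T_i}|\le\Phi^{T_i}\le1+z_i.\tag{1}$$

Both hospitals of an induced mover are available to him in both runs, so he must be using different preferences. He is therefore a follower whose leader is a mover, and the leader is necessarily direct. If his rank is at most $T_i$, hers is less than $T_i$, so she is charged to some $h_l$ with $l<i$. Thus
$$z_i\le\min\{k,\ y_1+\dots+y_{i-1}\}.\tag{2}$$
By induction, (1) and (2) give $y_i\le 1+z_i\le x_i$.

An induced mover of rank $t$ has two distinct hospitals with $T_h\ge t$, so $t\le T_{n-1}$. It follows that
$$\Delta=y_1+\dots+y_{n-1}+z_{n-1}\le V(n,k).$$

**Proof of Part (ii).** Rank groups of doctors $D_1,\dots,D_{n-1}$ in this order. Group $D_i$ has $x_i$ households. For $i\le n-2$, exactly $x_{i+1}-x_i$ of them are adjacent couples, which is possible because $x_i\le x_{i+1}\le2x_i$. Such a group has $x_{i+1}$ doctors. The last group has only single doctors. This uses $x_{n-1}-1\le k$ couples.

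Every head in $D_i$ ranks $h_i$ first and $h_{i+1}$ second. Every follower ranks $h_n$ first. The couples are lexicographic. For a follower in $D_i$, the preference $P_{m|h_{i+1}}$ ranks $h_{i+1}$ first, and $P_{m|h}=P_m$ for all other $h$.

Give $h_1$ no seats, give $h_i$ exactly $x_i$ seats for $2\le i\le n-1$, and give $h_n$ exactly $x_{n-1}$ seats. Pad the market, taking the unused couples to be lexicographic. Transfer a seat from $h_n$ to $h_1$.

Before the transfer, by induction on $i$, group $D_i$ finds $h_i$ full and fills $h_{i+1}$. After it, the heads in $D_i$ fill $h_i$, and the $x_{n-1}-1$ followers fill $h_n$. Every doctor in these groups moves, and there are $V(n,k)$ of them. The lowest-ranked doctor is single, so Lemma 1 gives uniqueness. ∎

We also need the following consequence of the proof of Part (i).

**Lemma 2.** *If all couples are adjacent and devoted, then $\Delta\le n^2$.*

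*Proof.* Let $m$ be an induced mover whose leader is charged to $h$. In the run where she takes $h$, she must take its last seat, since otherwise $m$ would join her and be direct. Hospital $h$ is then full in both runs. So each hospital accounts for at most one induced mover, and $z_i\le i-1$. By (1), $y_i\le i$. Hence $\Delta\le n(n-1)/2+n-2\le n^2$. ∎

### 8.3 Proof of Theorem 3

We first reduce the market to a random process on integer vectors, and then estimate that process. We allow $p=0$ until Part (i) is proved. The letter $K$ denotes constants that depend only on $p$ and may change from line to line.

**The reduced process.** Write $\mathsf s$ for a single doctor and $\mathsf{fm}$ for a couple. Independent households then spell a Markov chain of letters. The letter $\mathsf f$ is followed by $\mathsf m$. Each other letter is followed by $\mathsf f$ with probability $p$ and by $\mathsf s$ otherwise. The stationary probabilities of $\mathsf f,\mathsf m,\mathsf s$ are $q,q,1-2q$, where $q=p/(1+p)=\rho/2$.

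The reduced process has stages $j=n,n-1,\dots,2$. Its state at the start of stage $j$ is an integer vector $\delta$ on $j$ remaining hospitals. The initial state is $e_a-e_b$.

At stage $j$, remove a uniformly chosen hospital $h$ and set $X_j=|\delta_h|$. Draw a fresh stationary word of length $X_j$, and create the following *parcels*:

- a parcel $+1$ for each $\mathsf s$, and a parcel $+2$ for each $\mathsf f$;
- a parcel $+1$ if the word begins with $\mathsf m$;
- a parcel $-1$ if the word ends with $\mathsf f$.

Multiply the parcels by the sign of $\delta_h$. Add them, one at a time, to independent uniformly chosen remaining hospitals. There are at most $2X_j$ parcels and they sum to $\delta_h$, so the state always sums to zero. Let $Y=\sum_{j=2}^nX_j$.

**Lemma 3.** *For $\kappa\ge n^{12}$, the market and the reduced process can be coupled so that the following holds with probability $1-O(n^{-2})$: $Y\le\Delta\le2Y$, and $\Delta=Y$ if $p=0$.*

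*Proof.* **Step 1: Generating the market.** Give each hospital an independent Poisson process of rate one. Mark each point independently as a couple with probability $p$, and as a single doctor otherwise. The marks at $h$ spell an infinite word $\xi^h$.

Process the points in time order. Let $U$ be the set of hospitals that currently have a vacancy in at least one run. Ignore points of hospitals outside $U$. A point of $h\in U$ creates the next household in the ranking, and we call $h$ its *source*. Draw the head's preference uniformly among those whose best element in $U$ is $h$. Draw the follower's preference, if there is one, independently and uniformly. Then place the household in both runs. Stop after $n\kappa$ doctors.

Given the past, the next source is uniform on $U$. The head's preference is therefore uniform and independent of the past, so the market has the required law.

In a given run, call a doctor a *guest* if she is placed away from her source. A doctor is placed at her source whenever it has a vacancy at her turn. So a guest is either a mover or a follower whose leader took the last seat of their source in one of the runs. By Lemma 2, each run has at most $n^2+2n\le2n^2$ guests.

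**Step 2: Hospitals fill at separate times.** Let $L=3n^2$. Let $\sigma_h$ and $\tau_h$ be the arrival times of letters $\kappa-2L$ and $\kappa+1$ of $\xi^h$. Call $[\sigma_h,\tau_h]$ the *window* of $h$. By the bound on guests, $h$ has vacancies in both runs before its window. It is full in both by the end of its window.

Condition on all the words. Then $\sigma_h$ has a gamma distribution with shape at least $\kappa/4$, so its density is at most $K/\sqrt\kappa$. For $g\neq h$, the window of $g$ is independent of $\sigma_h$ and has expected length at most $2L+1$. Two windows meet only if one contains the left endpoint of the other. Hence the windows are pairwise disjoint except with probability
$$O\big(n^2L/\sqrt\kappa\big)=O(n^{-2}).$$

**Step 3: The relevant letters are nearly stationary.** Condition on all Poisson times and on the first $\kappa-2L$ letters of each word. These data determine the order $\pi$ of the times $\sigma_h$, which is a uniform permutation by symmetry.

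If a letter is $\mathsf f$ with probability $\theta$, the next is $\mathsf f$ with probability $p(1-\theta)$. The distance from $q$ thus shrinks by the factor $p$ at each letter. The law of the letters after any position depends only on whether that position holds $\mathsf f$. So the conditional law of $(\xi_i^h)_{i\ge\kappa-L}$ is within total variation distance $p^{L-1}$ of the stationary law.

We can therefore construct two-sided stationary words $\tilde\xi^h$, independent of each other and of $\pi$, that agree with the words $\xi^h$ from position $\kappa-L$ onward, except with probability $np^{L-1}=O(n^{-2})$. We take them independent of the randomness used to draw preferences.

**Step 4: The comparison.** Suppose neither exceptional event occurs. A household created outside its source's window is placed at its source in both runs. During the window of $h$, earlier hospitals are full in both runs, later hospitals have room in both, and $h$ receives no guests.

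Let $\ell_h$ and $\ell'_h$ be the capacity of $h$ minus the guests it received in earlier windows, in the first and second run respectively. Hospital $h$ admits the first $\ell_h$ letters of its word in the first run, and the first $\ell'_h$ in the second. Both numbers lie in $[\kappa-L,\kappa+1]$, and $\delta_h=\ell'_h-\ell_h$ at the start of the window.

If $\delta_h=0$, nobody moves in this window. This includes the last window, since $\delta$ sums to zero. Suppose $\delta_h>0$; the other case is symmetric. Consider the block of letters in positions $\ell_h+1,\dots,\ell'_h$. These doctors are at $h$ in the second run only. Call a doctor's best later hospital her *fallback*.

- A single doctor in the block takes her fallback in the first run. This adds $1$ to $\delta$ there.
- A leader in the block takes her fallback in the first run, and her follower joins her. This adds $2$.
- A follower at the start of the block has his leader at $h$ in both runs. He takes his own fallback in the first run. This adds $1$.
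- If the block ends with a leader, her follower takes his own fallback in the second run. This adds $-1$.

All other placements in the window agree. These changes are exactly the parcels of the reduced process. Their destinations come from the preferences of different doctors, so they are independent and uniform on the later hospitals. The movers are the $|\delta_h|$ doctors of the block and at most one further follower. There is no such follower if $p=0$.

Finally, carry out this bookkeeping on every outcome, using $\pi$, the words $\tilde\xi^h$, and independent uniform fallbacks. The next hospital $h$ is uniform among those remaining. The positions $\ell_h,\ell'_h$ depend only on earlier stages, so the block is a fresh stationary word. The bookkeeping thus has the law of the reduced process. Outside the exceptional events we use the market's own fallbacks, and the two agree. ∎

**Proof of Part (i).** Members of responsive couples choose as single doctors do, so we may take $p=0$. The state then has one entry $+1$ and one entry $-1$ until they cancel. If they are present at stage $j$, then $X_j=1$ with probability $2/j$, and they cancel with probability $2/(j(j-1))$. Hence
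$$\mathbb EY=\sum_{j=2}^n\frac2j\prod_{i=j+1}^n\Big(1-\frac{2}{i(i-1)}\Big)=\frac{n+1}{n-1}\sum_{j=2}^n\frac{2(j-1)}{j(j+1)}=2\ln n+O(1).$$
Both $Y$ and $\Delta$ are at most $n$, so Lemma 3 gives the result.

**Proof of Part (ii).** Let $p>0$, and let $\beta$ be the positive root of
$$(1-q)\beta^2+(1-2q)\beta-2q=0 .$$
Solving gives $\lambda=1+(1-q)\beta$ and $\lambda\beta=2q(1+\beta)$. Put $\alpha=\lambda-1>0$. Then $\gamma\lambda=\alpha$ and $(1-\gamma)\alpha=\gamma$.

Define the *weight* of an integer by $w(0)=0$ and $w(x)=|x|+\beta$ for $x\neq 0$. This function is even and subadditive. On average, a word of length $x\ge1$ creates $qx$ parcels of absolute value two and $(1-2q)x+2q$ parcels of absolute value one. Their expected total weight is
$$qx(2+\beta)+\big((1-2q)x+2q\big)(1+\beta)=\lambda\,w(x).\tag{3}$$

Let $W_j=\sum_hw(\delta_h)$ at the start of stage $j$, and let $v_j=\mathbb EX_j^2$. We estimate these quantities for a more general initial state.

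**Lemma 4.** *Start the reduced process with $\nu$ hospitals, from a state that sums to zero and has $R\geq 1$ nonzero entries, each of absolute value at most two. Let*
$$u_j=\prod_{i=j+1}^{\nu}\Big(1+\frac\alpha i\Big)=\Theta\big((\nu/j)^\alpha\big).$$
*Then, for $2\le j\le\nu$:*

(a) *$v_{j-1}\le v_j+5\,\mathbb EX_j/(j-1)$ if $j\ge3$;*

(b) *$\mathbb EX_j$ and $v_j$ are at most $KRu_j/j$;*

(c) *$\Pr(W_j<Ru_j/2)\le K/R+KRu_j/j$.*

*Proof.* (a) Let $Q_j=\sum_h\delta_h^2$ at the start of stage $j$, so that $\mathbb EQ_j=jv_j$. Condition on the state, the removed hospital $h$, and the word. Let $S\le5X_j$ be the sum of the squares of the parcels. The parcels sum to $\delta_h$, and the remaining entries sum to $-\delta_h$. Averaging over the destinations, the conditional mean of $Q_{j-1}$ is
$$Q_j-X_j^2-\frac{2X_j^2}{j-1}+S+\frac{X_j^2-S}{j-1}\ \le\ Q_j-X_j^2+5X_j .$$
Taking expectations gives $(j-1)v_{j-1}\le(j-1)v_j+5\,\mathbb EX_j$.

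(b) Let $G_j$ be the total weight of the parcels at stage $j$, minus $w(X_j)$. Then $|G_j|\le KX_j$. By (3), the mean of $G_j$ given the past is $\alpha W_j/j$. By subadditivity,
$$W_{j-1}=W_j+G_j-\Lambda_j\quad\text{with }\Lambda_j\ge0.\tag{4}$$
Dividing by $u_{j-1}$ and summing gives
$$\frac{W_j}{u_j}=W_\nu+M_j-\sum_{i=j+1}^\nu\frac{\Lambda_i}{u_{i-1}},\qquad M_j=\sum_{i=j+1}^\nu\frac{G_i-\alpha W_i/i}{u_{i-1}}.\tag{5}$$
Here $M_j$ is a martingale with mean zero as $j$ decreases, and $R\le W_\nu\le KR$. Hence $\mathbb EX_j\le\mathbb EW_j/j\le KRu_j/j$. Since $v_\nu\le4R/\nu$ and $u_i\le u_j$ for $i>j$, part (a) gives
$$v_j\le\frac{4R}{\nu}+KR\sum_{i=j+1}^\nu\frac{u_i}{i(i-1)}\le \frac{KRu_j}{j}.$$

(c) We have $1/u_i-1/u_{i-1}=\alpha/(iu_{i-1})$. So, by (b),
$$\mathbb EM_j^2\le K\sum_{i=j+1}^\nu\frac{v_i}{u_{i-1}^2}\le KR\sum_{i=j+1}^\nu\frac1{iu_{i-1}}\le KR .$$
By (5), $0\le W_j/u_j\le W_\nu+M_j$. Therefore $\mathbb EW_j^2\le KR^2u_j^2$.

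A parcel contributes to $\Lambda_i$ only if it lands on a currently nonzero entry, and it then contributes at most $2(2+\beta)$. At stage $i$ there are at most $2X_i$ parcels, and at most $W_i+2X_i\le3W_i$ entries are nonzero at any moment. The mean of $X_i$ given the state is at most $W_i/i$. It follows that $\mathbb E\Lambda_i\le K\,\mathbb EW_i^2/i^2$, and so
$$\mathbb E\sum_{i=j+1}^\nu\frac{\Lambda_i}{u_{i-1}}\le KR^2\sum_{i=j+1}^\nu\frac{u_i}{i^2}\le\frac{KR^2u_j}{j}.$$
If $W_j<Ru_j/2$, then by (5) either $|M_j|$ or this sum of losses exceeds $R/4$. The inequalities of Chebyshev and Markov give (c). ∎

*The upper bound.* Apply Lemma 4 with $\nu=n$ and $R=2$, and let $J=\lceil n^\gamma\rceil$. Then $u_J\le KJ$. Since $u_{j-1}-u_j=\alpha u_j/j$, part (b) gives
$$\sum_{j>J}\mathbb EX_j\le Ku_J\le KJ,\qquad v_J\le K .$$
Part (a) and $\mathbb EX_j\le\sqrt{v_j}$ give $\sqrt{v_{j-1}}\le\sqrt{v_j}+\frac{5}{2(j-1)}$. Hence $\mathbb EX_j\le K(1+\ln(J/j))$ for $2\le j\le J$, and these terms also sum to at most $KJ$. So $\mathbb EY\le Kn^\gamma$. By Lemmas 2 and 3,
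$$\mathbb E\Delta\le2\,\mathbb EY+O(1)\le Kn^\gamma.\tag{6}$$

*The lower bound.* Fix $\varepsilon>0$. Choose an integer $R_0\ge3$ such that $K/R_0<\varepsilon/10$, where $K$ is the constant in Lemma 4(c). We first show that the process is likely to reach $R_0$ nonzero entries early.

Say that a *collision* occurs when a parcel lands on a nonzero entry. Observe the process until it has a collision or completes a stage with at least $R_0$ nonzero entries. Without collisions, all entries have absolute value at most two. Removing a nonzero entry then creates between one and three parcels. The number of nonzero entries therefore never falls from one stage to the next, and it rises by at most two.

Fix $A>1$. While we observe, the probability of a collision at stage $j$ is at most $KR_0^2/j^2$. The total over $j>n/A$ tends to zero as $n\to\infty$.

Also while we observe, with conditional probability at least $q/j$, stage $j$ removes a nonzero entry whose word ends with $\mathsf f$. Such a stage creates at least two parcels, so it causes a collision or raises the number of nonzero entries. Thus the probability that observation continues through all stages $j>n/A$ is at most $\Pr(Z<R_0)$, where $Z$ is a sum of independent Bernoulli variables with means $q/j$, for $n/A<j\le n$. For large $n$ we have $\mathbb EZ\ge q(\ln A-1)$, and $\operatorname{Var}Z\le\mathbb EZ$. By Chebyshev's inequality, we can fix $A$ so that $\Pr(Z<R_0)<\varepsilon/10$.

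So, with probability at least $1-\varepsilon/10-o(1)$, observation ends at a state satisfying the assumptions of Lemma 4, with
$$n/(2A)\le\nu\le n,\qquad R\in\{R_0,R_0+1\}.$$
Apply that lemma from this state, using the Markov property. Take $j=\lceil Bn^\gamma\rceil$ for a constant $B$. For large $n$ we have $j\le\nu$, and
$$u_j/j\le Kn^\alpha/j^\lambda\le KB^{-\lambda}.$$
Choose $B$ so that the second term in Lemma 4(c) is below $\varepsilon/10$. Then, with probability at least $1-3\varepsilon/10-o(1)$,
$$W_j\ge\frac{Ru_j}{2}\ge\frac1K\Big(\frac{n}{2Aj}\Big)^{\alpha}\ge\eta_1n^\gamma,$$
where $\eta_1>0$ depends only on $p$ and $\varepsilon$.

By (4) and $|G_i|\le KX_i$, we have $W_j\le2(1+\beta)+KY$. Together with Lemma 3, this gives $\eta>0$ such that $\Pr(\Delta\ge\eta n^\gamma)\ge1-\varepsilon/2$ for all large $n$. In particular $\mathbb E\Delta=\Omega(n^\gamma)$, and with (6) we obtain $\mathbb E\Delta=\Theta(n^\gamma)$. After decreasing $\eta$ if necessary, (6) and Markov's inequality give $\Pr(\Delta>\eta^{-1}n^\gamma)\le\varepsilon/2$. This completes the proof. ∎
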